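# Sharpness in Deep Matrix Factorization Is Hard to Compute but Easy to Minimize

Claude

*Autonomous unpublished manuscript*

## Abstract

The worst-case sharpness of a minimum depends on a norm for the weights and on a perturbation radius. With the Euclidean norm and an infinitesimal radius, it is the maximum Hessian eigenvalue, which Kamber and Parhi (2025) expressed exactly at every minimizer of deep matrix factorization. Sharpness-aware minimization uses a positive radius, and Muon uses the spectral norm. We determine the complexity of sharpness for every depth $L$, Schatten exponent $p\in[2,\infty]$, and radius $\rho\ge0$. It is computable in polynomial time if at least two of the conditions $p=2$, $\rho=0$, $L=2$ hold, and it is NP-hard otherwise. For $p>2$, approximation within some constant factor is NP-hard already for three-layer factorizations of the identity. When the depth is part of the input, Euclidean sharpness at a positive radius is NP-hard to approximate within $2^{L^{1-\varepsilon}}$. Nevertheless, balanced factorizations minimize all of these measures simultaneously. For $p>2$, they are the only flat minima when the hidden widths equal the rank of the target.

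## 1 Introduction

An overparameterized network has many global minima, and the geometry of the loss around them helps determine which ones training can reach. For gradient descent with step size $\eta$, a minimum is linearly stable exactly when its maximum Hessian eigenvalue is at most $2/\eta$ (Wu et al., 2018).

Other algorithms respond to other measures. Sharpness-aware minimization (SAM) targets the largest loss in a ball of positive radius (Foret et al., 2021). Spectral descent, which underlies Muon, measures its steps in the spectral norm (Bernstein and Newhouse, 2024). Its stability is governed by the largest curvature in that norm (Islamov et al., 2026). In practice, these quantities are estimated by local ascent from a few starting points (Chen et al., 2026; Zhong et al., 2026).

Deep matrix factorization is the standard model in which to seek exact answers. Kamber and Parhi (2025) found the maximum Hessian eigenvalue at every minimizer, a calculation that Mulayoff and Michaeli (2020) had considered intractable. They also showed that common measures disagree about whether flat minima are balanced, and they called for a notion of sharpness that reconciles them. This leads to two questions.

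> *Which sharpness measures can be computed at an arbitrary minimizer? Is there one minimizer that is flattest for all of them?*

We answer both for the worst-case measures between the Euclidean and spectral norms. Table 1 summarizes the first answer. Beyond depth two, the maximum Hessian eigenvalue is the only tractable member of this family, unless $\mathrm P=\mathrm{NP}$.

**Table 1.** Computing sharpness at a given global minimizer. The first row is due to Kamber and Parhi (2025). The other rows are proved here.

| Norm | Radius | Depth $L=2$ | Fixed depth $L\ge3$ |
|---|---|---|---|
| $p=2$ | $\rho=0$ | exact expression | exact expression |
| $p=2$ | $\rho>0$ | polynomial time | NP-hard |
| $p>2$ | $\rho=0$ | exact expression | NP-hard within a constant factor |
| $p>2$ | $\rho>0$ | NP-hard | NP-hard within a constant factor |

### 1.1 Contributions

- We classify the complexity of sharpness for every fixed depth, radius, and exponent $p\in[2,\infty]$ (Theorem 3.1).
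- We prove constant-factor hardness with only three layers (Theorem 3.2). For the SAM objective, the best achievable approximation factor is nearly exponential in the depth (Theorem 3.3).
- We give an exact expression for spectral sharpness at every depth-2 minimizer (Proposition 3.4).
- We show that balanced minima are flattest for every unitarily invariant norm and every radius (Theorem 4.1), with a converse for $p>2$ (Theorem 4.2).

### 1.2 Related Work

**Flat and Balanced Minima.** Mulayoff and Michaeli (2020) found the least value of the maximum Hessian eigenvalue for white data. Fang et al. (2026) found it for arbitrary input covariance. Josz (2025) defined flatness through the maximal variation on small Euclidean balls and characterized the flat minima at depth two. Ding et al. (2024) showed that flat and balanced minima coincide at depth two under a scaled Hessian trace.

**Computational Hardness.** It is NP-hard to maximize a general cubic form on a sphere (Nesterov, 2003), or to approximate the maximum of a general positive semidefinite form on a spectral ball (Briët et al., 2017). Related results concern entrywise matrix perturbations (Poljak and Rohn, 1993). These results use an arbitrary coefficient tensor or a growing number of separately constrained perturbations. A depth-3 factorization has only three perturbation blocks, and each enters the linearized residual through one Kronecker product.

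**Proof Ideas.** Our second-order constructions follow the perturbation gadgets of Kempe et al. (2006). The use of quantum expanders to enforce global structure with a bounded number of product terms comes from Aharonov et al. (2014). The reductions from the clique problem use ideas of Nesterov (2003) and Gurvits (2003). The lower bound in Section 4 extends the arithmetic–geometric mean argument of Mulayoff and Michaeli (2020) to all singular directions.

## 2 Notation and Problem Setup

We write $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ for singular values, extended by zeros. The symbol $\|\cdot\|_t$ denotes the Schatten-$t$ norm of a matrix or the $\ell^t$ norm of a vector. We write $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $[X,Y]=XY-YX$. A *contraction* is a matrix with $\sigma_1\le1$.

Let $L\ge2$, $W_i\in\mathbb R^{d_i\times d_{i-1}}$, and $M\ne0$ with $r:=\operatorname{rank}M\le\min_i d_i$. The loss and its set of global minimizers are
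$$\mathcal L(w)=\|M-W_L\cdots W_1\|_F^2,\qquad \Omega=\{w:W_L\cdots W_1=M\}.$$
A minimizer is *balanced* if $W_{i+1}^\top W_{i+1}=W_iW_i^\top$ for all $i<L$. Put $A_i=W_L\cdots W_{i+1}$ and $B_i=W_{i-1}\cdots W_1$, with empty products equal to the identity. For a perturbation $U=(U_1,\dots,U_L)$, define
$$\mathcal R(U)=(W_L+U_L)\cdots(W_1+U_1)-M,\qquad \|U\|_p=\big\|(\|U_1\|_p,\dots,\|U_L\|_p)\big\|_p .$$
Throughout, $p\in[2,\infty]$, $1/p+1/q=1$, and $1/s=1/2-1/p$.

**Definition 2.1.** The *sharpness* of $w\in\Omega$ at radius $\rho>0$, and its limit as $\rho\to0$, are
$$S_{p,\rho}(w)=\frac2{\rho^2}\max_{\|U\|_p\le\rho}\|\mathcal R(U)\|_F^2,\qquad S_{p,0}(w)=2\max_{\|U\|_p\le1}\Big\|\sum_iA_iU_iB_i\Big\|_F^2 .$$
A minimizer is *flat* for a measure if it minimizes that measure over $\Omega$.

Thus $\rho^2S_{2,\rho}/2$ is both the SAM objective and the maximal variation of Josz (2025). We call $S_{\infty,0}$ the *spectral sharpness*. Norm duality gives
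$$\sqrt{S_{p,0}/2}=\max_{\|E\|_F=1}\Big(\sum_i\|A_i^\top EB_i^\top\|_q^q\Big)^{1/q}.\tag{1}$$
For $p=2$, this is the expression of Kamber and Parhi (2025):
$$S_{2,0}=\lambda_{\max}(\nabla^2\mathcal L)=2\sigma_1\Big(\sum_iB_i^\top B_i\otimes A_iA_i^\top\Big).\tag{2}$$

In computational statements, $\rho$ is a fixed rational number, and $p$ is a fixed rational number or $\infty$. The input is a tuple of rational factors, $M$ is their product, and $d=\max_i d_i$. Approximating $S$ *within a factor* $\alpha$ means returning a number in $[S/\alpha,\alpha S]$.

## 3 The Complexity of Sharpness

**Theorem 3.1.** *Fix $L\ge2$, $p\in[2,\infty]$, and $\rho\ge0$. Consider the three conditions*
$$p=2,\qquad\rho=0,\qquad L=2.$$

1. *If at least two hold, then $S_{p,\rho}$ can be computed to error $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.*
2. *Otherwise, there is $c>0$ such that approximating $S_{p,\rho}$ within a factor $1+d^{-c}$ is NP-hard. For $L\ge3$, this holds even when $M$ is an identity matrix.*

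The proof appears in Appendix C. One of its cases follows from a stronger statement, proved in Appendix B.

**Theorem 3.2.** *For every $p\in(2,\infty]$, there is $\alpha>1$ with the following property. For every $L\ge3$ and $\rho\ge0$, approximating $S_{p,\rho}$ within a factor $\alpha$ is NP-hard, even when $M$ is an identity matrix.*

For the Euclidean norm, depth amplifies the gap. The next result is proved in Appendix D.

**Theorem 3.3.** *Fix $\rho>0$ and $\varepsilon\in(0,1)$, and let $L$ be part of the input. Then $S_{2,\rho}$ can be approximated within a factor $4^L$ in polynomial time. Approximating it within $2^{L^{1-\varepsilon}}$ is NP-hard, even when $d_0=d_L=1$ and $M=1$.*

The fixed-depth reductions share one mechanism. We choose the factors so that a large, structured family of directions is almost equally sharp. A smaller term then breaks the tie, and finding the best direction amounts to solving a graph problem.

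We now treat the tractable cases at depth two.

**Proposition 3.4.** *Let $L=2$ and $w\in\Omega$.*

*(a) Put $c_j=(\sigma_j(W_1)^q+\sigma_j(W_2)^q)^{1/q}$ for $j\le\min\{d_0,d_2\}$. Then $S_{p,0}(w)=2\|c\|_s^2$. In particular,*
$$S_{\infty,0}(w)=2\sum_{j\le\min\{d_0,d_2\}}\big(\sigma_j(W_1)+\sigma_j(W_2)\big)^2 .$$

*(b) For $\rho>0$, we have $S_{2,\rho}(w)=2g(\rho)^2/\rho^2$, where*
$$g(\rho)=\max\Big\{a_+b_++a_-b_-+\tfrac12(b_+^2-b_-^2)\Big\}.$$
*The maximum is over unit vectors $u,v$ and scalars satisfying $2a_\pm^2=\|W_2^\top u\pm W_1v\|_2^2$ and $b_+^2+b_-^2\le\rho^2$.*

*Proof.* (a) The singular value inequality for products (Horn and Johnson, 1994, Section 3.3) gives
$$\|W_2^\top E\|_q^q+\|EW_1^\top\|_q^q\le\sum_jc_j^q\sigma_j(E)^q .$$
Equality holds when $E$ has the left singular vectors of $W_2$ and the right singular vectors of $W_1$. Apply (1) and Hölder's inequality.

(b) For unit $u,v$ and $\|x\|_2^2+\|y\|_2^2\le\rho^2$, consider
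$$\langle W_2^\top u,x\rangle+\langle W_1v,y\rangle+\langle x,y\rangle.\tag{3}$$
The substitution $x_\pm=(x\pm y)/\sqrt2$ shows that its maximum is $g(\rho)$. Expression (3) equals $u^\top\mathcal R(U)v$ when $x=U_1v$ and $y=U_2^\top u$. Taking $U_1=xv^\top$ and $U_2=uy^\top$ gives $\max\|\mathcal R(U)\|_F\ge g(\rho)$.

Negating $(x,y)$ changes the sign of the linear part of (3), and negating $(u,y)$ changes the sign of both parts. Hence $g(\rho)$ is a maximum of functions $\rho a+\rho^2b$ with $a,b\ge0$. It follows that $g(\rho)/\rho$ is nondecreasing.

Now let $\|U\|_2\le\rho$, let $u_j,v_j$ be the singular vectors of $\mathcal R(U)$, and put $\rho_j^2=\|U_1v_j\|_2^2+\|U_2^\top u_j\|_2^2$. Then $\sum_j\rho_j^2\le\rho^2$, so
$$\|\mathcal R(U)\|_F^2\le\sum_jg(\rho_j)^2\le g(\rho)^2.\qquad\square$$

## 4 Flatness

Although these measures are hard to evaluate, they have a common minimizer. Put $m=\min_i d_i$ and $\tau_j=\sigma_j(M)^{1/L}$ for $j\le m$. For $x\in\mathbb R_+^m$, define
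$$\phi(x)_j=(\tau_j+x_j)^L-\tau_j^L .$$

**Theorem 4.1.** *Let $\|\cdot\|$ and $\|\cdot\|'$ be unitarily invariant norms, each defined for all matrix sizes by one symmetric gauge function. Let $\Phi$ be a symmetric gauge function on $\mathbb R^L$, and put $\mathcal N(U)=\Phi(\|U_1\|,\dots,\|U_L\|)$. For every $\rho>0$, every balanced minimizer minimizes*
$$\max_{\mathcal N(U)\le\rho}\|\mathcal R(U)\|'$$
*over $\Omega$. In particular, balanced minimizers are flat for every $S_{p,\rho}$, and*
$$\min_\Omega S_{p,\rho}=\frac2{\rho^2}\max_{\substack{x\ge0\\ L^{1/p}\|x\|_p\le\rho}}\|\phi(x)\|_2^2,\qquad \min_\Omega S_{p,0}=2L^{2/q}\big\|(\tau_j^{L-1})_j\big\|_s^2.\tag{4}$$

*Proof.* First take any $w\in\Omega$ and $x\in\mathbb R_+^m$. Let $Q_0=[v_1,\dots,v_m]$ consist of the leading right singular vectors of $M$. Successive thin QR decompositions give $W_iQ_{i-1}=Q_iR_i$, where $Q_i$ has $m$ orthonormal columns and $R_i$ is upper triangular with diagonal entries $r_{ij}\ge0$.

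The columns of $R_L\cdots R_1$ are orthogonal, have norms $\tau_j^L$, and vanish only for $j>r$. Hence $\prod_ir_{ij}=\tau_j^L$. Set $U_i^x=Q_i\operatorname{diag}(x)Q_{i-1}^\top$. The diagonal entries of $Q_L^\top\mathcal R(U^x)Q_0$ are
$$\prod_i(r_{ij}+x_j)-\tau_j^L\ge\phi(x)_j,\tag{5}$$
by superadditivity of the geometric mean. Therefore
$$\|\mathcal R(U^x)\|'\ge\|\operatorname{diag}\phi(x)\|'.\tag{6}$$

Next take a balanced minimizer. Its factors have the same singular values, and $M^\top M=(W_1^\top W_1)^L$, so these values are the $\tau_j$. For any $U$, expand $\mathcal R(U)$ into $2^L-1$ products, each of rank at most $m$. The singular value inequalities for products and sums (Horn and Johnson, 1994, Sections 3.3–3.4) show that the singular values of $\mathcal R(U)$ are weakly majorized by
$$\Big(\prod_i(\tau_j+\sigma_j(U_i))-\tau_j^L\Big)_{j\le m}.$$
By the arithmetic–geometric mean inequality, this vector is entrywise at most $\phi(x)$, where $x_j=\frac1L\sum_i\sigma_j(U_i)$. Thus $\|\mathcal R(U)\|'\le\|\operatorname{diag}\phi(x)\|'$.

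Convexity and symmetry give $\mathcal N(U^x)\le\mathcal N(U)$. Together with (6), this proves the first claim and the first formula in (4). Letting $\rho\to0$ and applying Hölder's inequality gives the case $\rho=0$. $\square$

For $p>2$, flatness forces every singular direction of the target to be balanced.

**Theorem 4.2.** *Let $p>2$ and $\rho\ge0$, and let $w$ be flat for $S_{p,\rho}$. Put $\Lambda=\operatorname{diag}(\tau_1,\dots,\tau_r)$. Then there are $Q_i\in\mathbb R^{d_i\times r}$ with orthonormal columns such that*
$$W_iQ_{i-1}=Q_i\Lambda,\qquad W_i^\top Q_i=Q_{i-1}\Lambda\qquad(1\le i\le L).$$
*Thus $w$ is an orthogonal direct sum of a balanced factorization and a factorization of zero. If all hidden widths equal $r$, a minimizer is flat if and only if it is balanced.*

*Proof.* Let $x$ attain the maximum in (4). For $\rho=0$, use the linearization $\phi(x)_j=L\tau_j^{L-1}x_j$ and radius one. We claim that $x_j>0$ for $j\le r$. This is clear for $p=\infty$. For $2<p<\infty$, raising a zero coordinate to $\delta$ gains order $\delta^2$, while restoring the constraint at a positive coordinate costs order $\delta^p$.

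Flatness forces equality in (5). For $\rho=0$, it forces equality in
$$x_j\sum_i\prod_{l\ne i}r_{lj}\ge Lx_j\tau_j^{L-1}.$$
In either case, $r_{ij}=\tau_j$ for all $i$ and all $j\le r$. Hence $B_{i+1}v_j$ has distance $\tau_j^i$ from the span of $B_{i+1}v_1,\dots,B_{i+1}v_{j-1}$.

The same argument applies to every ordering of $v_1,\dots,v_r$, with $x$ reordered accordingly. Placing $v_j$ first gives $\|B_{i+1}v_j\|_2=\tau_j^i$. Consequently, the vectors $\tau_j^{-i}B_{i+1}v_j$ are orthonormal. Take them as the columns of $Q_i$.

Write $Mv_j=\tau_j^Lu_j$. The transposed factorization is flat for $M^\top$, so $\tau_j^{i-L}A_i^\top u_j$ is also a unit vector. Its inner product with $\tau_j^{-i}B_{i+1}v_j$ is one, so the two vectors coincide. This proves both identities. If the hidden widths equal $r$, they give $W_i=Q_i\Lambda Q_{i-1}^\top$, which is balanced. The converse is Theorem 4.1. $\square$

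## 5 Discussion

**Flat Versus Balanced.** Kamber and Parhi (2025) exhibited unbalanced flat minima for $S_{2,0}$ with square layers and an invertible target. Theorem 4.2 shows that such examples disappear for every $p>2$. In that setting, the balanced minima are exactly those on which all our measures agree. Their spectral sharpness is $2L^2\sum_j\sigma_j(M)^{2-2/L}$, which is eight times the nuclear norm of $M$ at depth two.

**Stability Thresholds Can Be Intractable.** Let $H=\nabla^2\mathcal L(w)$ and $S=S_{p,0}(w)$. Steepest descent on the quadratic model moves from $x$ by a minimizer $z$ of $\langle Hx,z\rangle+\|z\|_p^2/(2\eta)$. Its stability threshold is $2/S$ (cf. Islamov et al., 2026). Indeed, a step changes the model loss by at most $(S/2-1/\eta)\|z\|_p^2$. Conversely, if $x$ is a direction attaining $S$, then $(1-\eta S)^tx$ is a valid trajectory. By Theorem 3.2, the largest stable step size of spectral descent at a given minimizer is NP-hard to approximate for three-layer linear networks.

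**Limitations.** The hardness results concern worst-case factors and do not say that local ascent fails at minima found by training. Our constant $\alpha$ is very close to one. It cannot be made arbitrarily large for $S_{\infty,0}$, because the algorithm of Naor et al. (2014) approximates this quantity within a universal constant. We do not treat $p<2$, or decide whether $S_{2,\rho}$ has a polynomial-time approximation scheme at fixed depth. Finally, Section 4 corresponds to white inputs. With anisotropic inputs, balanced minima need not be flat (Fang et al., 2026).

## 6 Conclusion

Unless $\mathrm P=\mathrm{NP}$, worst-case sharpness in deep matrix factorization is tractable exactly when two of three simplifications are present: the Euclidean norm, an infinitesimal radius, and depth two. Finding a flattest minimizer needs none of them, since one singular value decomposition of the target gives a factorization that is optimal for every norm and radius considered here.

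## Appendix A. Preliminaries

### A.1 Conventions and Known Results

Unless stated otherwise, $\mathcal O(\cdot)$ hides a polynomial in the dimension and in the magnitudes of data already chosen. Small parameters are chosen successively as inverse polynomials.

Our constructions use roots, powers, and trigonometric values, all computable to the required precision in polynomial time. At fixed depth, every maximum below is Lipschitz in its data with a polynomial constant, so the data can be rounded to rationals. For $L\ge3$, we round before applying Lemma A.2, which keeps the target exactly equal to the identity.

For a graph with edge set $\mathcal E$, let $\mathrm{mc}$ be the size of a maximum cut and $\omega$ the clique number. Both are NP-hard to compute. We also use the following results.

- **(F1)** There is $\varepsilon_0>0$ such that approximating $\mathrm{mc}/n$ to additive error $\varepsilon_0$ is NP-hard for $n$-vertex graphs of maximum degree three (Alimonti and Kann, 2000).
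- **(F2)** $\max_{\|y\|_2=1}\sum_{\{a,b\}\in\mathcal E}y_a^2y_b^2=\frac12(1-1/\omega)$ (Motzkin and Straus, 1965).
- **(F3)** There is an absolute $\lambda<1$ such that, for every odd $K$, one can construct in polynomial time unitaries $V_1,\dots,V_8\in\mathbb C^{K\times K}$ satisfying $\|\frac18\sum_jV_jXV_j^*\|_F\le\lambda\|X\|_F$ for all traceless $X$ (Gross and Eisert, 2008). Expanding squares gives $\sum_j\|[V_j,X]\|_F^2\ge16(1-\lambda)\|X\|_F^2$ for such $X$.
- **(F4)** Real solvability of a fixed number of rational quadratic equations, in any number of variables, is decidable in polynomial time (Grigoriev and Pasechnik, 2005).

### A.2 Two Inequalities

**Lemma A.1.** *Let $\mathcal X,\mathcal Y$ be compact subsets of a normed space. Suppose that $f$ is continuous with $f(x)\le f_*-c\operatorname{dist}(x,\mathcal Y)^2$ on $\mathcal X$, and that $g$ is $\Gamma$-Lipschitz on $\mathcal X\cup\mathcal Y$. Suppose also that $\max_{\mathcal Y}g$ is attained at a point of $\mathcal X$ where $f=f_*$. Then, for $\varepsilon>0$,*
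$$0\le\max_{\mathcal X}(f+\varepsilon g)-f_*-\varepsilon\max_{\mathcal Y}g\le\frac{\varepsilon^2\Gamma^2}{4c}.$$

*Proof.* The stated point gives the lower bound. A point at distance $t$ from $\mathcal Y$ contributes at most $-ct^2+\varepsilon\Gamma t$. $\square$

For $1\le q<2$, $x\ge0$, and $0<y\le1$, we have
$$x^q\le\tfrac q2y^{q-2}x^2+\big(1-\tfrac q2\big)y^q-\big(1-\tfrac q2\big)(x-y)^2.\tag{7}$$
To see this, apply the weighted mean inequality $t^q\le(q-1)t^2+(2-q)t$ with $t=x/y$, and use $y^{q-2}\ge1$.

### A.3 Realizing a Model Problem

For $n\times n$ matrices $A,B,D_1,D_3,N$, define
$$\nu=\max_{\|(X,Y,Z)\|_p\le1}\|D_1X+AYB+ZD_3+ZNX\|_F.\tag{8}$$

**Lemma A.2.** *Fix $L\ge3$, $p$, and $\rho$. If $\rho=0$, assume $N=0$. For every integer $t\ge1$, there is an explicit factorization $w$ of $I_n$, with widths at most $3n$, such that*
$$\sqrt{S_{p,\rho}(w)/2}=t^{L+1}\big(\nu+\mathcal O(1/t)\big).$$

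*Proof.* Take $W_4=\dots=W_L=tI$ and
$$W_1=\begin{pmatrix}t^2B\\tI\\0\end{pmatrix},\qquad W_2=\begin{pmatrix}0&0&0\\0&t^{1-L}I&t^3D_1\\0&t^3D_3&t^4N/\rho\end{pmatrix},\qquad W_3=\begin{pmatrix}t^2A&tI&0\end{pmatrix},$$
where $N/\rho$ means zero if $\rho=0$. Then $W_3W_2W_1=t^{3-L}I$, so the full product is $I$.

Let $\rho>0$ and write $U=\rho V$ with $\|V\|_p\le1$. Let $X$ be the third block of $V_1$, $Y$ the upper left block of $V_2$, and $Z$ the third block of $V_3$. These triples range over the unit ball in (8). The first three perturbed layers have product
$$t^{3-L}I+\rho t^4\big(D_1X+AYB+ZD_3+ZNX+\mathcal O(1/t)\big).$$
The remaining layers have product $t^{L-3}(I+\rho\,\mathcal O(1/t))$. Multiply and subtract $I$. For $\rho=0$, keep only the terms linear in $V$. $\square$

## Appendix B. Proof of Theorem 3.2

Here $1\le q<2$, and **all implied constants in Steps 1–4 depend only on $p$**. Take a graph as in (F1). Put $K=2n+1$ and $m=2nK$, and use the normalized norms $|X|_t=m^{-1/t}\|X\|_t$. For $m\times m$ matrices, $|X|_1\le|X|_q\le|X|_2$.

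**Step 1: Nineteen commutators enforce a diagonal structure.** Identify $\mathbb R^m$ with $\mathbb R^n\otimes\mathbb R^2\otimes\mathbb R^K$. Define the following real symmetric contractions.

- $H_1$ and $H_2$ act on the middle factor by $\operatorname{diag}(1,-1)$ and by the coordinate swap.
- $H_3,\dots,H_{18}$ are $I_n\otimes\begin{pmatrix}0&R\\R^\top&0\end{pmatrix}$, where $R$ runs over the real and imaginary parts of the unitaries in (F3).
- $H_{19}$ is diagonal, with entry $\cos(2\pi ab/K)$ at index $(a,i,b)$.

They all commute with $\mathcal D=\{\operatorname{diag}(x)\otimes I_{2K}:x\in\mathbb R^n\}$. We claim that every real $Z$ satisfies
$$\operatorname{dist}(Z,\mathcal D)=\mathcal O(\beta),\qquad\beta^2:=\sum_{j\le19}|[H_j,Z]|_2^2,\tag{9}$$
with distance measured in $|\cdot|_2$.

Average $Z$ over conjugation by $I,H_1,H_2,H_1H_2$. This moves $Z$ by $\mathcal O(\beta)$, so all commutators remain $\mathcal O(\beta)$. The result acts trivially on the middle factor and is described by an $n\times n$ array of $K\times K$ blocks. Applying (F3) to the traceless part of each block shows that it is within $\mathcal O(\beta)$ of some $Z'\otimes I_{2K}$. Finally, for distinct $a,a'\in\{1,\dots,n\}$,
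$$\sum_{b=1}^K\big(\cos(2\pi ab/K)-\cos(2\pi a'b/K)\big)^2=K.$$
Hence $|[H_{19},Z'\otimes I]|_2=\operatorname{dist}(Z'\otimes I,\mathcal D)$, which proves (9).

**Step 2: A bounded number of nuclear norms encodes the cut.** Let $F$ be a positive semidefinite contraction and $Z$ orthogonal. If $Q$ is an orthogonal polar factor of $FZF$, then
$$|FZF|_1=\frac1m\langle QF,FZ\rangle=|F|_2^2-\tfrac12|QF-FZ|_2^2\le|F|_2^2-\tfrac18|[F^2,Z]|_2^2.\tag{10}$$
The last step compares $(QF)^\top QF=F^2$ with $(FZ)^\top FZ=Z^\top F^2Z$. If $Z$ commutes with $F$, then $|FZF|_1=|F|_2^2$. For $j\le19$, put $F_j=G_j=((I+H_j)/2)^{1/2}$, and let $\psi_0=\sum_{j\le19}|F_j|_2^2$.

Split the edges greedily into five matchings. For each matching, let
$$\Pi_\pm=\sum_{\{a,b\}}\tfrac12(e_a\pm e_b)(e_a\pm e_b)^\top\otimes I_{2K},$$
where the sum is over its edges. Then
$$|\Pi_-(\operatorname{diag}(x)\otimes I)\Pi_+|_1=\frac1{2n}\sum_{\{a,b\}}|x_a-x_b|.$$
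Let $(F_j,G_j)=(\varepsilon_1\Pi_-,\Pi_+)$ for $j=20,\dots,24$, one pair for each matching.

Apply Lemma A.1 with $\mathcal X$ the orthogonal group and $\mathcal Y=\{\operatorname{diag}(x)\otimes I:x\in[-1,1]^n\}$. The projection of an orthogonal matrix onto $\mathcal D$ lies in $\mathcal Y$, so (9) and (10) give the required quadratic bound. The cut objective is convex, so its maximum on $\mathcal Y$ is attained at a sign vector. Therefore
$$\Psi:=\max_{Z\text{ orthogonal}}\sum_{j=1}^{24}|F_jZG_j|_1=\psi_0+\varepsilon_1\frac{\mathrm{mc}}n+\mathcal O(\varepsilon_1^2).\tag{11}$$

**Step 3: The terms merge into one norm.** If $Q_0$ is orthogonal and $\sigma_1(T)\le24$, expanding the $q/2$ power of the Gram matrix gives
$$|Q_0+\varepsilon_2T|_q^q=1+\frac{q\varepsilon_2}m\langle Q_0,T\rangle+\mathcal O(\varepsilon_2^2).$$
Take $T=\sum_jF_jQ_jG_j$ and maximize over orthogonal $Q_0,\dots,Q_{24}$. Nuclear norm duality yields
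$$\Theta:=\max\Big|Q_0+\varepsilon_2\sum_jF_jQ_jG_j\Big|_q^q=1+q\varepsilon_2\Psi+\mathcal O(\varepsilon_2^2).\tag{12}$$
The matrix inside the norm is $\widehat F\operatorname{diag}(Q_0,\dots,Q_{24})\widehat G$, where
$$\widehat F=(I,\varepsilon_2F_1,\dots,\varepsilon_2F_{24}),\qquad\widehat G=(I,G_1,\dots,G_{24})^\top.$$

**Step 4: The outer layers enforce the block structure.** Fix distinct positive constants $\delta_0,\dots,\delta_{24}$ whose squares sum to one. Put $\Delta=\operatorname{diag}(\delta_0I_m,\dots,\delta_{24}I_m)$ and $D=\Delta^{2/q-1}$. Define
$$f(E)=|DE|_q^q+|ED|_q^q,\qquad g(E)=|\widehat F\Delta^{-1}E\widehat G|_q^q.$$

Let $|E|_2=1$, and write $DE=PQ$ with $P\succeq0$ and $Q$ orthogonal. Apply (7) to each eigenvalue $x$ of $P$ and each eigenvalue $y$ of $D\Delta$. Sum with weights equal to the squared inner products of the corresponding eigenvectors. Since $(D\Delta)^{q-2}=D^{-2}$ and $(D\Delta)^q=\Delta^2$, we obtain
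$$|DE|_q^q\le1-\big(1-\tfrac q2\big)|P-D\Delta|_2^2\le1-c|E-\Delta Q|_2^2$$
for a constant $c>0$. Likewise, $|ED|_q^q\le1-c|E-Q'\Delta|_2^2$ for some orthogonal $Q'$.

Put $\beta^2=2-f(E)$. Then $|\Delta Q-Q'\Delta|_2=\mathcal O(\beta)$. Comparing Gram matrices gives $|[\Delta^2,Q]|_2=\mathcal O(\beta)$. Because the $\delta_j$ are distinct, $Q$ is within $\mathcal O(\beta)$ of its block diagonal part. Thus $E$ is within $\mathcal O(\beta)$ of
$$\mathcal Y=\{\Delta C:C\text{ is a block diagonal contraction}\}.$$
The function $g$ is convex and $\mathcal O(1)$-Lipschitz on the unit ball. Its maximum on $\mathcal Y$ is therefore $\Theta$, attained at orthogonal blocks, where $f=2$. Lemma A.1 gives
$$\max_{|E|_2=1}(f+\varepsilon_3g)=2+\varepsilon_3\Theta+\mathcal O(\varepsilon_3^2).\tag{13}$$

**Step 5: Conclusion.** In (8), take $D_1=D_3=D$, $N=0$, $A^\top=\varepsilon_3^{1/q}\widehat F\Delta^{-1}$, and $B^\top=\widehat G$, padding $A$ and $B$ with zeros to make them square. By duality, as in (1), the left side of (13) equals $m^{q/2-1}\nu^q$. It is bounded by a constant.

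By (11)–(13), an estimate of $\nu$ with relative error $\varepsilon_4$ determines $\mathrm{mc}/n$ with error
$$\mathcal O\Big(\varepsilon_1+\frac{\varepsilon_2}{\varepsilon_1}+\frac{\varepsilon_3}{\varepsilon_1\varepsilon_2}+\frac{\varepsilon_4}{\varepsilon_1\varepsilon_2\varepsilon_3}\Big).$$
Choose the constants $\varepsilon_1,\dots,\varepsilon_4$ successively so that this is below $\varepsilon_0$. Lemma A.2, with polynomially large $t$, and (F1) complete the proof. $\square$

## Appendix C. Proof of Theorem 3.1

The tractable cases with $\rho=0$ follow from (2) and Proposition 3.4(a). For $p=L=2$ and $\rho>0$, Proposition 3.4(b) expresses $g(\rho)\ge\theta$ as six quadratic equations, after adding two squared slack variables. Now use (F4) and bisection.

Theorem 3.2 covers $p>2$ and $L\ge3$. Two cases remain.

### C.1 The Case $p=2$, $\rho>0$, $L\ge3$

For symmetric $C\in\mathbb R^{n\times n}$ and $\gamma\in\mathbb R^n$, with $n\ge2$, put
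$$h(x)=x^\top Cx+\sum_a\gamma_ax_a^3,\qquad h_*=\max_{\|x\|_2=1}h(x).$$

**Lemma C.1.** *Computing $h_*$ to inverse-polynomial additive error is NP-hard, even for polynomially bounded data.*

*Proof.* Take a graph with $v$ vertices and at least one edge. By Cauchy–Schwarz and (F2), the cubic form $\sum_{e=\{a,b\}}z_ey_ay_b$ has maximum $\sqrt{\frac2{27}(1-1/\omega)}$ on the unit sphere in $(y,z)$.

For each edge, take the four forms $\pm z_e\pm y_a\pm y_b$ whose signs have product $+1$. Their cubes sum to $24z_ey_ay_b$, and their squares sum to $4(z_e^2+y_a^2+y_b^2)$. Divide these forms by $2\sqrt v$, and append the forms $\sqrt{1-1/v}\,z_e$ and $\sqrt{1-\deg(a)/v}\,y_a$. Together they define an isometry $x=\Pi(y,z)$.

On its range, the cubic form equals $\sum_a\gamma_ax_a^3$, with $\gamma_a=v^{3/2}/3$ on the first group of coordinates and zero on the rest. Take $C=-\kappa(I-\Pi\Pi^\top)$. Lemma A.1, with $\mathcal Y$ the unit sphere in the range of $\Pi$, gives
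$$h_*=\sqrt{\tfrac2{27}(1-1/\omega)}+\mathcal O(1/\kappa).$$
For polynomially large $\kappa$, an inverse-polynomial estimate of $h_*$ determines $\omega$. $\square$

**Lemma C.2.** *For every $\varepsilon>0$ below an inverse polynomial, there are explicit data in (8), with $p=2$, such that*
$$\nu^2=4n^2+\varepsilon^2h_*+\mathcal O(\varepsilon^3).$$

*Proof.* Let $T=\operatorname{diag}(1,\dots,n)$. Define symmetric matrices $R,R'$ and a diagonal matrix $H$ by
$$R_{ab}=\tfrac12|a-b|C_{ab},\qquad R'_{ab}=|a-b|,\qquad H_{aa}=C_{aa}-(n-1)-\tfrac14\sum_{b\ne a}C_{ab}^2.$$
Take $A=(2T)^{1/2}$, $B=T^{1/2}$, and
$$D_1=(2n^2I-T^2+\varepsilon R+\varepsilon^2H)^{1/2},\qquad D_3=(2n^2I-T^2+\varepsilon R')^{1/2},$$
$$N=n\varepsilon^2D_3^{-1}\operatorname{diag}(\gamma)D_1^{-1}.$$
For small $\varepsilon$, we have $D_1,D_3\succeq I$.

For $\|E\|_F=1$, let $G=(D_1E,AEB,ED_3)$. Its squared norm is
$$k(E)=4n^2-\sum_{a,b}(a-b)^2E_{ab}^2+\varepsilon\langle E,RE+ER'\rangle+\varepsilon^2\langle E,HE\rangle\ge1.$$
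Writing $u=(X,Y,Z)$, we have
$$\nu=\max_{\|E\|_F=1}\max_{\|u\|_2\le1}\big\{\langle G,u\rangle+\langle E,ZNX\rangle\big\}.$$
On the unit ball, $\langle G,u\rangle\le\sqrt k-\frac12\|u-G/\sqrt k\|_2^2$. Apply Lemma A.1 to the inner maximum and square the result. This gives $\nu^2=\max_E\Phi(E)+\mathcal O(\varepsilon^4)$, where
$$\Phi(E)=k(E)+\frac{2n\varepsilon^2}{\sqrt{k(E)}}\langle E,E\operatorname{diag}(\gamma)E\rangle.$$

Write $E=\operatorname{diag}(x)+F$, where $F$ has zero diagonal. Since $R$ and $R'$ also have zero diagonal,
$$\Phi(E)\le4n^2-\|F\|_F^2+\mathcal O(\varepsilon\|F\|_F+\varepsilon^2).$$
Diagonal matrices achieve $4n^2-\mathcal O(\varepsilon^2)$. Hence every maximizer has $\|F\|_F=\mathcal O(\varepsilon)$ and $\|x\|_2=1+\mathcal O(\varepsilon^2)$. In this range, completing the square and using the definition of $H$ gives
$$\Phi(E)=4n^2-\sum_{a\ne b}\Big(|a-b|F_{ab}-\varepsilon\big(x_a+\tfrac12C_{ab}x_b\big)\Big)^2+\varepsilon^2h(x)+\mathcal O(\varepsilon^3).$$
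This proves the upper bound. For the lower bound, take a unit maximizer $x$ of $h$, choose $F$ so that every square vanishes, and normalize $E$. $\square$

Lemmas C.1, C.2, and A.2 prove this case. Since $\nu$ is polynomially bounded, the additive gap is also an inverse-polynomial relative gap.

### C.2 The Case $p>2$, $\rho>0$, $L=2$

Take a graph with $v$ vertices. Put $C_{ab}=|a-b|/v^2$ on edges and zero elsewhere, so that $C$ is a symmetric contraction. Let $C'=(I-C^2)^{1/2}$, $n=4v$, and
$$N=\begin{pmatrix}C&C'&0&0\\0&0&I&0\\0&0&0&I\\C'&-C&0&0\end{pmatrix},\qquad T=\operatorname{diag}\Big(a-\frac{n+1}2\Big)_{a\le n}.$$
Then $N$ is orthogonal with zero diagonal, and $N_{ab}N_{ba}=0$ outside the first diagonal block. The matrix $T$ is traceless.

**Step 1: A problem on the orthogonal group.** Define
$$\Xi=\max_{Q\text{ orthogonal}}\big\{\varepsilon\operatorname{tr}(NQ)-\|[T,Q]\|_F^2\big\}.$$
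If $F$ is the off-diagonal part of $Q$, the objective is at most $\varepsilon\sqrt n\|F\|_F-\|F\|_F^2$. It vanishes at $Q=I$, so a maximizer has $F=\mathcal O(\varepsilon)$. Orthogonality then gives $Q=\operatorname{diag}(x)(I+K)+\mathcal O(\varepsilon^2)$, with $x\in\{\pm1\}^n$ and skew-symmetric $K=\mathcal O(\varepsilon)$. Conversely, every such pair is realized by $Q=\operatorname{diag}(x)e^K$.

The objective becomes
$$\sum_{a<b}\Big(\varepsilon K_{ab}(N_{ba}x_a-N_{ab}x_b)-2(a-b)^2K_{ab}^2\Big)+\mathcal O(\varepsilon^3).$$
The maximum of each summand is $\varepsilon^2(N_{ba}x_a-N_{ab}x_b)^2/(8(a-b)^2)$. Outside the first block, it is independent of $x$. Hence, for an explicitly computable $c_0$,
$$\Xi=\varepsilon^2\Big(c_0+\frac{\mathrm{mc}}{2v^4}\Big)+\mathcal O(\varepsilon^3).\tag{14}$$

**Step 2: Reduction to sharpness.** For small $\delta>0$, put
$$\theta=\frac q2<1,\qquad c_2=\frac{\theta^2}{8(1-\theta)},\qquad D=(I+\delta T)^{1/2},\qquad\beta=c_2\varepsilon\delta^2.$$
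Let
$$\mu=\max\big\{\langle E,DX+ZD+\beta ZNX\rangle:\ \|E\|_F^2=n,\ \|(X,Z)\|_p\le(2n)^{1/p}\big\}.$$
Set $\rho'=\rho(2n)^{-1/p}$, $t=\rho'/\beta$, $W_2=tD$, and $W_1=tN^\top D$. The substitution $U_1=\rho'X$, $U_2=\rho'ZN$ gives
$$\max_{\|U\|_p\le\rho}\|\mathcal R(U)\|_F=t\rho'\mu/\sqrt n.$$
It remains to recover $\Xi$ from $\mu$.

Write $E=Q(I+P)^{1/2}$, with $Q$ orthogonal and $P$ symmetric and traceless. The objective defining $\mu$ is $\langle E,X+Z\rangle+\mathcal O(\delta)$, so a maximizer has $\langle E,X+Z\rangle\ge2n-\mathcal O(\delta)$. Since $\|X\|_F^2+\|Z\|_F^2\le2n$, both $X$ and $Z$ are within $\mathcal O(\sqrt\delta)$ of $E$. Hölder's inequality gives $\|E\|_q^q\ge n-\mathcal O(\delta)$. By (7) with $y=1$, we also have $E=Q+\mathcal O(\sqrt\delta)$.

The same conclusions hold if the cubic term is replaced by $\beta\operatorname{tr}(NQ)$. This replacement therefore changes the maximum by $\mathcal O(\delta^{5/2})$. Maximizing over $X,Z$ gives
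$$\mu=\max_E\Big\{2n\Big(\frac{f(E)}{2n}\Big)^{1/q}+\beta\operatorname{tr}(NQ)\Big\}+\mathcal O(\delta^{5/2}),\tag{15}$$
where $f(E)=\|DE\|_q^q+\|ED\|_q^q$.

Taylor expansion of $\operatorname{tr}\big[(D(I+P)D)^\theta\big]$ yields
$$\|ED\|_q^q=n+\theta\delta\langle T,P\rangle-\tfrac12\theta(1-\theta)\|P+\delta T\|_F^2+\mathcal O\big((\delta+\|P\|_F)^3\big).$$
The expansion of $\|DE\|_q^q$ has $Q^\top TQ$ in place of $T$. Up to the same error,
$$f(E)=2n-\theta(1-\theta)\big(\delta^2\|T\|_F^2+\|P\|_F^2\big)+\theta^2\delta\langle T+Q^\top TQ,P\rangle.$$
Comparison with $P=0$ shows that a maximizer in (15) has $P=\mathcal O(\delta)$. Maximize this quadratic over traceless $P$, and use
$$\|T+Q^\top TQ\|_F^2=4\|T\|_F^2-\|[T,Q]\|_F^2.$$
Since $2n(f/2n)^{1/q}=2n+(f-2n)/q+\mathcal O(\delta^4)$ in this range, we obtain
$$\mu=2n+\Big(4c_2-\frac{1-\theta}2\Big)\delta^2\|T\|_F^2+c_2\delta^2\,\Xi+\mathcal O(\delta^{5/2}).\tag{16}$$
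Choose $\varepsilon$ and then $\delta$ as sufficiently small inverse polynomials. By (14) and (16), an inverse-polynomial relative approximation of the sharpness determines $\mathrm{mc}$. This completes the proof of Theorem 3.1. $\square$

## Appendix D. Proof of Theorem 3.3

**The algorithm.** Expand $\mathcal R(U)=\sum_{I\ne\emptyset}T_I(U)$, where $T_I$ uses $U_i$ for $i\in I$ and $W_i$ otherwise. The indices in $I$ divide the other layers into $|I|+1$ consecutive products, possibly empty. Let $\pi_I$ be the product of their spectral norms. Then
$$\max_{\|U\|_2\le\rho}\|T_I(U)\|_F=\big(\rho/\sqrt{|I|}\big)^{|I|}\pi_I=:b_I,$$
with the maximum attained by aligned rank-one perturbations. For independent random signs $\xi_i$,
$$T_I(U)=\mathbb E\Big[\Big(\prod_{i\in I}\xi_i\Big)\mathcal R(\xi_1U_1,\dots,\xi_LU_L)\Big].$$
Therefore
$$\max_Ib_I\le\max_{\|U\|_2\le\rho}\|\mathcal R(U)\|_F\le(2^L-1)\max_Ib_I.$$
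Dynamic programming over the size and last element of $I$ computes $\max_Ib_I$ to the required accuracy in polynomial time.

**Hardness.** Take a graph with $n$ vertices and at least one edge, and let $J=2|\mathcal E|$. For each edge $\{a,b\}$, form two matrices by replacing the corresponding principal block of $I_n$ with
$$\begin{pmatrix}1&\pm3/5\\0&4/5\end{pmatrix}.$$
Call these matrices $C_1,\dots,C_J$, and put $C_0=C_{J+1}=I$. For unit $y$, the two matrices of an edge satisfy $\|C_jy\|_2^2=1\pm\frac65y_ay_b$. Cauchy–Schwarz and (F2) give
$$h:=\max_{\|y\|_2=\|z\|_2=1}\sum_{j=0}^{J+1}\|C_jy\|_2^2\|C_jz\|_2^2=J+2+\frac{36}{25}\Big(1-\frac1\omega\Big).$$

Define a block with scalar input and output by listing its $J+4$ layers in order of application:
$$0_{n\times1},\quad\begin{pmatrix}C_1\\0\end{pmatrix},\quad\operatorname{diag}\big(C_{j+1}C_j^{-1},\,C_j^{-\top}C_{j-1}^\top\big)\ \ (1\le j\le J),\quad\begin{pmatrix}0&C_J^\top\end{pmatrix},\quad0_{1\times n}.$$
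Index the $J+2$ middle layers by $0,\dots,J+1$. Their product is zero. The products $\bar B_j$ before layer $j$ and $\bar A_j$ after it, within this middle part, satisfy
$$\bar B_j^\top\bar B_j=\bar A_j\bar A_j^\top=C_j^\top C_j.$$

A nonzero term of the perturbed block must perturb its first layer, its last layer, and at least one middle layer. The part of lowest degree is therefore
$$T=z^\top\Big(\sum_j\bar A_jU_j\bar B_j\Big)y,$$
where $y$ and $z^\top$ perturb the end layers. If these three groups of perturbations have norms $a,b,c$, the maximum of $|T|$ is $\sqrt h\,abc$.

Let $w_0$ consist of $k$ blocks in series, so $L=k(J+4)$. Its perturbed product has lowest degree $3k$. By the arithmetic–geometric mean inequality, the maximum of this lowest-degree part on the ball of radius $\rho$ is
$$h^{k/2}\big(\rho^2/(3k)\big)^{3k/2}.$$

To make the target equal to one, define $w_1$ as follows. In each block, put $e_1$ in the first layer, $(I\ \ 0)$ in the penultimate layer, $e_1^\top$ in the last layer, and zero elsewhere. Set
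$$w=t^3w_0+t^{-J-1}w_1=t^3(w_0+t^{-J-4}w_1).$$
Each block has product $t^{3(J+4)}(t^{-J-4})^3=1$. Expanding around $t^3w_0$ gives
$$\max_{\|U\|_2\le\rho}|\mathcal R(U)|=t^{3(L-3k)}\Big(h^{k/2}\big(\rho^2/(3k)\big)^{3k/2}+\zeta\Big),\qquad|\zeta|\le2^{\mathrm{poly}(n,k)}/t.$$
Choose an integer $t$ of sufficiently large polynomial bit length. Then $S_{2,\rho}(w)$ is within a factor two of a known multiple of $h^k$.

Consecutive values of $\omega$ change $h$ by a factor at least $1+cn^{-4}$, for an absolute $c>0$. Since $L\le k(n^2+4)$, they change $h^k$ by a factor at least $\exp(c'L/n^6)$, for an absolute $c'>0$. With $k=n^{\lceil7/\varepsilon\rceil}$, this exceeds $4\cdot2^{2L^{1-\varepsilon}}$ for all large $n$. An approximation within $2^{L^{1-\varepsilon}}$ therefore determines the clique number. $\square$
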